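# FROG phase retrieval without genericity: analytic signals and Gaussian wave packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-resolved optical gating (FROG) is known to determine generic discrete analytic signals. We study the problem on the real line, with no genericity assumption. We prove that every analytic signal with a Gaussian envelope is determined by its FROG trace up to rotation, translation and reflection. Uniqueness fails without analyticity: a sum of four overlapping Gaussians, with no zero in time or in frequency, can have an exact nontrivial ambiguity. We then consider all superpositions of Gaussians over a bounded part of the time-frequency plane, and show that only finite sums on special lattices can be ambiguous. In particular, every superposition over a $T\times\Omega$ rectangle is determined if and only if $T\Omega<4\pi$.

## 1. Introduction

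Phase retrieval (PR) is the problem of recovering a signal from intensities. In second-harmonic FROG [15], a standard method for measuring ultrashort laser pulses, the intensities of a pulse $f\in L^2(\mathbb R)$ form its **FROG trace**
$$I_f(\tau,\omega)=\Big|\int_{\mathbb R} f(t)f(t-\tau)e^{-i\omega t}\,dt\Big|^2 .$$
The trace is unchanged by the rotations $e^{i\theta}f$, the translations $f(\cdot-s)$ and the reflection $\tilde f(t)=\overline{f(-t)}$. We write $g\sim f$ if $g$ is obtained from $f$ by these operations. We call $f$ **determined** if every $g\in L^2(\mathbb R)$ with $I_g=I_f$ satisfies $g\sim f$.

For the discrete trace with delay step $L\le N/4$, Bendory, Edidin and Eldar [4], improving on [5], recovered generic $B$-bandlimited vectors in $\mathbb C^N$, $B\le N/2$, from $3B$ measurements. Li, Ma and Han treated analytic signals, which carry the instantaneous amplitude and frequency of a real signal.

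**Theorem 1.1** ([10]). *For $N$ even, $L$ odd and $\lceil N/L\rceil\ge5$, a generic analytic vector in $\mathbb C^N$ can be recovered from $3N/2+1$ discrete FROG measurements, up to sign, integer translation and reflection.*

These results do not say whether a given pulse is determined. The recent convex recovery guarantees of [11] are conditional on a dual certificate. On the line, uniqueness was studied in [12] with the power spectrum as an additional datum. The exact nontrivial ambiguities that we know from the literature require components that are separated in time or in frequency (see [8]).

We prove uniqueness for all members of large infinite-dimensional classes, and identify an ambiguity that needs no gap. Put $\gamma(t)=e^{-t^2/2}$. Other widths reduce to this one by dilation. An **analytic signal** is a tempered distribution $h$ whose Fourier transform is supported in $[0,\infty)$. Examples are the functions in the Hardy spaces $H^2$ and $H^\infty$, and the trigonometric interpolants of the vectors in Theorem 1.1.

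**Theorem 1.2.** *Let $h\neq0$ be any analytic signal with $\gamma h\in L^2(\mathbb R)$. Then $\gamma h$ is determined. If $h_1$ is another such signal and $I_{\gamma h_1}=I_{\gamma h}$, then $h_1=e^{i\theta}h$ or $h_1=e^{i\theta}\tilde h$.*

The spectrum of $h$ may be unbounded, irregular and full of gaps. Neither the envelope nor the analyticity can be dropped (Remark 2.1). For discrete signals with a Gaussian envelope, it follows that $2N+1$ samples of the trace recover *every* analytic vector in $\mathbb C^N$ (Corollary 3.6).

A **wave packet over** a compact set $E\subset\mathbb R^2$ is a nonzero pulse
$$f(t)=\int_E e^{i\omega t}\gamma(t-s)\,d\sigma(s,\omega),$$
where $\sigma$ is a complex measure. We call $(s,\omega)$ the centre of the Gaussian $e^{i\omega t}\gamma(t-s)$. Wave packets include finite Gabor sums, Hermite functions, and time-limited signals after a Gaussian filter.

**Theorem 1.3.** *Let $f$ be a wave packet, and let $g\in L^2(\mathbb R)$ satisfy $I_g=I_f$ and $g\not\sim f$. Then $f$ and $g$ are finite sums of Gaussians, and one of the following holds.*

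(i) *$f\sim Qu$ and $g\sim\tilde Qu$ for some $T>0$, $\omega_0\in\mathbb R$ and finite sums*
$$Q(t)=e^{i\omega_0t}\sum_j q_je^{4\pi ijt/T},\qquad u(t)=\sum_k u_k\gamma(t-kT).\tag{1.1}$$

(ii) *The centres of $f$ lie in a translate of the lattice generated by $\sqrt{2\pi/k}\,(1,\pm1)$, for some integer $k\ge1$.*

*Conversely, $I_{Qu}=I_{\tilde Qu}$ for all $Q,u$ as in (1.1).*

**Theorem 1.4.** *Let $E=[s_0,s_0+T]\times[\omega_0,\omega_0+\Omega]$. Every wave packet over $E$ is determined if and only if $T\Omega<4\pi$.*

We do not know whether any ambiguous pair needs alternative (ii). Theorem 1.4 does not depend on this.

The closest earlier work in method concerns the radar ambiguity problem for Hermite functions. Our Gram identity is the analogue of a reformulation by Bueckner, described in [6]. Bonami, Garrigós and Jaming [6] compared leading coefficients of Bargmann transforms to treat generic polynomials, and our (3.6) is a difference analogue of one of their identities. Our transforms have no leading coefficient, so we use limits along suitable sequences tending to infinity. These limits play the role of the recursion from the spectral edge in [4, 10]. Product constructions for disjointly supported pulses appear in [6], and sums of Gaussians give counterexamples for sampled Gabor PR in [2].

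**Outline of the paper.** Section 2 constructs the new ambiguity and reformulates the problem. Section 3 proves the main theorems. The longer technical arguments are postponed to Section 4, and Section 5 records what remains open.

## 2. The ambiguity of FROG-PR on the real line

We write $\Phi^*(z)=\overline{\Phi(\bar z)}$, $\Delta_p\Phi=\Phi(\cdot+p)-\Phi$, $e_c(\zeta)=e^{c\zeta}$ and $\mathrm s_c(\zeta)=\sinh(c\zeta)/c$. Expressions with a removable singularity, such as $\mathrm s_0(\zeta)=\zeta$, are defined by continuity. The constant $C$ may change from line to line.

**Proposition 2.1.** *If $Q,u$ are as in (1.1), then $I_{Qu}=I_{\tilde Qu}$.*

*Proof.* We have
$$\gamma(t+\tfrac\tau2-jT)\,\gamma(t-\tfrac\tau2-kT)=e^{-(t-(j+k)T/2)^2}e^{-(\tau-(j-k)T)^2/4},$$
and $e^{-i\omega_0t}Q(t)$ has period $T/2$. Shifting $t$ by $(j+k)T/2$ in each term gives
$$I_{Qu}(\tau,\omega)=e^{\tau^2/2}I_{Q\gamma}(\tau,\omega)\Big|\sum_{j,k}u_ju_ke^{-(\tau-(j-k)T)^2/4}e^{-i(\omega-2\omega_0)(j+k)T/2}\Big|^2 .$$
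The same formula holds for $\tilde Q$, and $\tilde Q\gamma$ is the reflection of $Q\gamma$. ∎

**Example 2.1.** Let $T\Omega=4\pi$, $0<\epsilon<1$ and
$$f_\pm(t)=(1\pm i\epsilon e^{i\Omega t})\big(\gamma(t)+\epsilon\gamma(t-T)\big).$$
Then $I_{f_+}=I_{f_-}$, and
$$\hat f_\pm(\omega)=\sqrt{2\pi}\,(1+\epsilon e^{-iT\omega})\big(\gamma(\omega)\pm i\epsilon\gamma(\omega-\Omega)\big).$$
So the power spectra also agree, and neither $f_\pm$ nor $\hat f_\pm$ has a real zero.

Gaussians with distinct centres are linearly independent. A reflection would put the weaker sub-pulse first, a translation would move the centres, and $f_-$ is not a multiple of $f_+$. Hence $f_-\not\sim f_+$. Such pairs exist arbitrarily close to $\gamma$.

**Remark 2.1.** The pulses $f_\pm$ are Schwartz functions multiplied by the envelope $\gamma(t/2)$. Thus Theorem 1.2 fails for signals with two-sided spectrum. It also fails without the envelope: if $h_1,h_2$ have spectra in $[0,1]$ and $[3,4]$, then the trace of $h_1+e^{i\theta}h_2$ does not depend on $\theta$ [8].

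We use the Bargmann transform [3] in the form
$$\mathcal Bf(z)=\pi^{-1/2}e^{z^2}\int f(t)\gamma(t)e^{-2izt}\,dt .$$
It is injective, and $\mathcal Bf$ is entire of order at most two. For $s\in\mathbb R$ and $\nu\in\mathbb C$,
$$\mathcal B\tilde f=(\mathcal Bf)^*,\quad \mathcal B[f(\cdot-s)](z)=e^{-isz-s^2/4}\mathcal Bf(z-\tfrac{is}2),\quad \mathcal B[e^{i\nu t}\gamma]=e^{-\nu^2/4}e_\nu .\tag{2.1}$$
The centre $(s,\omega)$ corresponds to $\nu=\omega-is$. Hence a wave packet $f$ over $E$ and an analytic signal $h$ satisfy
$$|\mathcal Bf(z)|\le C\max_{(s,\omega)\in E}|e^{(\omega-is)z}|,\qquad |\mathcal B(\gamma h)(z)|\le C(1+|z|)^Ce^{\max(\operatorname{Re}z,0)^2}.\tag{2.2}$$
For the second bound, apply $\hat h$ to the test function $e^{\nu z-\nu^2/4}$, $\nu\ge0$.

Let $\mathcal F$ be the Hilbert space of entire functions with $\langle\psi,\chi\rangle=\frac4\pi\int\psi\bar\chi\,e^{-4|\zeta|^2}dA$. It carries the bounded symmetric bilinear form
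$$[\psi,\chi]=\frac4\pi\int\psi(\zeta)\chi(-\bar\zeta)e^{-4|\zeta|^2}dA=\sum_{k\ge0}\frac{\psi^{(k)}(0)\chi^{(k)}(0)}{(-4)^kk!}.$$
Even and odd functions are orthogonal for both forms, and
$$\langle\chi,e_c\rangle=\chi(\bar c/4),\qquad[e_c,\chi]=\chi(-c/4),\qquad[\mathrm s_a,\mathrm s_b]=-\frac{\sinh(ab/4)}{ab}.\tag{2.3}$$
If $\chi$ has exponential type, then $[\psi,\chi]$ is defined and continuous for $\psi$ holomorphic on a sufficiently large disc.

**Proposition 2.2.** *Let $I_f=I_g$, $F_0=\mathcal Bf$ and $G_0=\mathcal Bg$. Put $\xi_z(\zeta)=F_0(z+\zeta)F_0^*(z-\zeta)$ and $\eta_z(\zeta)=G_0(z+\zeta)G_0^*(z-\zeta)$. Then $\xi_z,\eta_z\in\mathcal F$, and for all $z,w\in\mathbb C$,*
$$\langle\xi_z,\xi_w\rangle=\langle\eta_z,\eta_w\rangle,\qquad[\xi_z,\xi_w]=[\eta_z,\eta_w].\tag{2.4}$$

*Proof.* Let $\Phi(s,x)=f(\frac{s+x}2)\tilde f(\frac{s-x}2)$ and $k_z(s)=e^{2z^2-2izs-s^2/4}$. Then
$$\xi_z(\zeta)=\frac1{2\pi}\iint\Phi(s,x)k_z(s)k_\zeta(x)\,ds\,dx.$$
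By Plancherel's theorem, $\phi\mapsto\int\phi k_\zeta$ is a multiple of an isometry from $L^2$ to $\mathcal F$. So $\langle\xi_z,\xi_w\rangle$ depends only on the kernel $\int\Phi(s_1,x)\overline{\Phi(s_2,x)}\,dx$.

This kernel is twice the autocorrelation of $f\cdot f(\cdot-\tau)$ at the lag $(s_1-s_2)/2$, where $\tau=(s_1+s_2)/2$. That autocorrelation has Fourier transform $I_f(\tau,\cdot)$, which proves the first identity. The second follows from $[\xi_z,\xi_w]=\langle\xi_z,\xi_{\bar w}\rangle$. ∎

Let $\mathcal N$ be the closed span of the pairs $(\xi_z,\eta_z)$ in $\mathcal F\times\mathcal F$. By (2.4), it is the graph of a linear isometry that also preserves $[\cdot,\cdot]$.

## 3. The Main Results

From now on $I_g=I_f$ and $g\not\sim f$. In **Case I**, $f=\gamma h$ is as in Theorem 1.2. In **Case II**, $f$ is a wave packet. The argument has four steps.

1. We find sequences $z_n\to\infty$ near which all relevant functions look like exponentials (Section 3.1).
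2. The limit of $(\xi_{z_n},\eta_{z_n})$ aligns $f$ with $g$ (Section 3.2).
3. The first correction to this limit gives an exact difference equation (Section 3.3). This settles Case I (Section 3.4).
4. In Case II, the next correction forces $f$ to be a finite sum (Section 3.5).

### 3.1. Auxiliary results

In Case I, let $\mathcal A$ be the ring of entire functions that are polynomially bounded on each half-plane $\operatorname{Re}z\le x$. In Case II, let $\mathcal A$ be the ring of entire functions of exponential type. Let $\mathcal M$ be the field of fractions of $\mathcal A$. It is closed under differentiation. In Case II, an entire element of $\mathcal M$ lies in $\mathcal A$ [9].

By (2.2), $F_0,F_0^*\in\mathcal A$, the norm $\|\xi_z\|$ obeys the growth condition defining $\mathcal A$, and
$$|\xi_z(\zeta)|\le e^{C(1+|z|+|\zeta|)+|\zeta|^2}\qquad(\operatorname{Re}z\le0).\tag{3.1}$$
Since $\|\eta_z\|=\|\xi_z\|$, the functions $z\mapsto\eta_z(0)$ and $z\mapsto\eta_z'(0)$ also belong to $\mathcal A$.

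In Case I, the Ahlfors–Heins theorem [1] gives for each nonzero $\varphi\in\mathcal M$ a real number $\tau_\varphi$ such that $r^{-1}\log|\varphi(rz)|\to\tau_\varphi\operatorname{Re}z$ as $r\to\infty$, for almost every $z$ in the left half-plane. Clearly $\tau_{\varphi^*}=\tau_\varphi$.

All sequences $z_n\to\infty$ below stay within bounded distance of the sector $\Sigma=\{4\pi/5\le\arg z\le9\pi/10\}$. Such a sequence is **regular** for $\varphi\neq0$ if there are $c_0,C>0$ such that, for large $n$:

- **(R1)** $\big|\log|\varphi(z_n)|\big|\le C|z_n|$.
- **(R2)** $\int_{|\zeta|<\rho}|\varphi'/\varphi|(z_n+\zeta)\,dA\le C\rho^2$ for $0<\rho\le2c_0|z_n|$.
- **(R3)** $\varphi(z_n+\zeta)/\varphi(z_n)\to e^{\lambda(\varphi)\zeta}$ locally uniformly, for some $\lambda(\varphi)\in\mathbb C$.

In Case I we also require $\lambda(\varphi)=\tau_\varphi$. We call $\lambda(\varphi)$ the **exponent** of $\varphi$. Subsequences and translates $z_n+s$ of a regular sequence are regular. We pass to subsequences without comment. The words "near $z_n$" mean at $z_n+\zeta$, locally uniformly in $\zeta$.

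The next three lemmas are proved in Section 4.1.

**Lemma 3.1.** *For any countable subset of $\mathcal M\setminus\{0\}$, some sequence is regular for all its members.*

**Lemma 3.2.** *Let $\varphi_1,\dots,\varphi_k$ satisfy (R2). For $1\le\rho\le c_0|z_n|$ there is a set $\Gamma_{n,\rho}$, consisting of a circle about $0$ of radius in $[\rho,2\rho]$ and one of its diameters, on which $|\varphi_j(z_n+\zeta)/\varphi_j(z_n)|^{\pm1}\le e^{C\rho}$ for all $j$.*

*Suppose entire functions $\psi_n$ converge locally uniformly, satisfy $|\psi_n|\le e^{C\rho}$ on these sets, and satisfy $|\psi_n(\zeta)|\le e^{C(|z_n|+|\zeta|)+|\zeta|^2}$ everywhere. Then they converge in $\mathcal F$.*

**Lemma 3.3.** *Let $p_1,p_2\in\mathbb C$ be independent over $\mathbb R$. Put $X=e^{\pm2\pi iz/p_1}$ and $Y=e^{\pm2\pi iz/p_2}$, and assume the signs can be and are chosen so that $X(z_n),Y(z_n)\to0$. Let $\Phi$ be meromorphic of finite order, with $O(r)$ zeros and poles in $|z|\le r$, and let it satisfy (R3). If $\Delta_{p_1}^2\Delta_{p_2}$ annihilates the divisor of $\Phi$, then*
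$$\Phi=Ce^{\lambda(\Phi)z}\Phi_1(X)\Phi_2(Y),$$
*where $\Phi_1,\Phi_2$ are rational and $\Phi_j(0)=1$. They are polynomials if $\Phi$ is entire, and $\Phi_2=1$ if $\Phi$ has period $p_1$.*

### 3.2. Alignment of the two pulses

**Proposition 3.4.** *After translating $f$ (in Case II only) and replacing $g$ by an equivalent pulse, there are $\delta\in\mathbb R$, $\kappa=\pm1$ and a sequence $(z_n)$ such that the functions*
$$\begin{aligned}F&=e^{-\delta z/2}F_0(z-\tfrac\delta4),&H&=e^{\delta z/2}F_0^*(z+\tfrac\delta4),\\ G&=e^{-\delta z/2}G_0(z-\tfrac\delta4),&K&=\kappa e^{\delta z/2}G_0^*(z+\tfrac\delta4)\end{aligned}$$
*have the following properties.*

(a) *$FH=GK$, and all four functions satisfy (R3) with the same exponent. The quotients $R=F/G=K/H$ and $S=G/H=F/K$ are nonconstant.*

(b) *If $\delta=0$, as is always so in Case I, then $\kappa=1$ and $(1,1)\in\mathcal N$.*

(c) *If $\delta\ne0$, then $R$ has period $\delta$ and all four functions have exponential type. The second identity in (2.4) remains true for*
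$$\xi_z(\zeta)=F(z+\zeta)H(z-\zeta),\qquad\eta_z(\zeta)=G(z+\zeta)K(z-\zeta).\tag{3.2}$$

(d) *Let $\mathbb K\subset\mathbb C$ be the algebraic closure of the field generated by $\pi$ and the periods of $R$ and $S$. Let $\mathcal E$ be the smallest field that contains $\mathbb K,F,G,H,K$ and all $e_\nu$, $\nu\in\mathbb K$, and is closed under differentiation and translation by $\mathbb K$. Then $(z_n)$ is regular for every nonzero element of $\mathcal E\cap\mathcal M$.*

*Proof.* Start with any sequence that is regular for $F_0$, $F_0^*$, $G_0G_0^*$ and, unless it vanishes, $\varphi=(\log G_0/G_0^*)'=\eta_z'(0)/\eta_z(0)$. Put $\delta_f=\lambda(F_0)-\lambda(F_0^*)$. In Case I, $\delta_f=0$.

By Lemma 3.2 and (3.1), $\xi_{z_n}/\xi_{z_n}(0)\to e_{\delta_f}$ in $\mathcal F$. By isometry, $\eta_{z_n}/\xi_{z_n}(0)$ converges in $\mathcal F$ to some $\chi\ne0$. Property (R3) for $G_0G_0^*$ gives $\chi(\zeta)\chi(-\zeta)=\chi(0)^2$. So $\chi$ has no zeros, and Hadamard's theorem gives $\chi=\kappa e_{\delta_g}$ for some $\kappa\ne0$ and $\delta_g\in\mathbb C$.

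Taking logarithmic derivatives shows that $\varphi(z_n+\zeta)+\varphi(z_n-\zeta)\to2\delta_g$. By (R3) for $\varphi$, this forces $\varphi\to\delta_g$ near $z_n$. Hence $G_0$ and $G_0^*$ satisfy (R3), and their exponents differ by $\delta_g$. Since $(e_{\delta_f},\kappa e_{\delta_g})\in\mathcal N$, (2.3) gives
$$\xi_w(-\delta_f/4)=\kappa\eta_w(-\delta_g/4),\qquad\xi_w(\bar\delta_f/4)=\bar\kappa\eta_w(\bar\delta_g/4).\tag{3.3}$$

We have $|[e_c,e_c]|/\|e_c\|^2=e^{-(\operatorname{Re}c)^2/2}$, so $\operatorname{Re}\delta_g=\pm\operatorname{Re}\delta_f$. By (2.1), reflecting $g$ changes the sign of $\delta_g$, and translating either pulse by $s$ subtracts $2is$ from its value. We can therefore arrange that $\delta_f=\delta_g=\delta\in\mathbb R$. Preservation of $[\cdot,\cdot]$ then gives $\kappa^2=1$.

The first identity in (3.3) says that $FH=GK$, and so the four exponents agree. If $\delta=0$, it reads $|F_0|^2=\kappa|G_0|^2$ on $\mathbb R$, which gives (b). If $R$ were constant, then $g\sim f$. If $S$ were constant, then $G_0=Ce^{\delta z}F_0^*(z+\delta/2)$. This gives $\delta_g=-\delta_f$, so $\delta=0$ and again $g\sim f$. This proves (a).

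Let $\delta\ne0$. The two identities in (3.3) together show that $R$ has period $\delta$. By Lemma 3.3, $R\in\mathcal M$, so $G$ and $K$ have exponential type. Up to sign, the vectors (3.2) arise from the old ones by the map $\psi\mapsto e_{-\delta}\,\psi(\cdot-\delta/4)$. This map multiplies $[\cdot,\cdot]$ by $e^{-\delta^2/4}$ on exponentials. The same holds on all functions of exponential type, since these are contour integrals of exponentials. This proves (c).

The field $\mathcal E$ is countable, but it depends on the alignment, and hence on $\delta_f$. We show that only countably many values of $\delta_f$ occur. Align at one of them, and let $(e_{\delta+4x},\kappa_1e_{\delta+4y})\in\mathcal N$ come from another sequence. The isometry preserves
$$\frac{|\langle\psi,\psi_1\rangle|}{\|\psi\|\|\psi_1\|}\qquad\text{and}\qquad\frac{[\psi,\psi_1]^2}{[\psi,\psi][\psi_1,\psi_1]} .$$
This gives $|x|=|y|$ and $e^{4x^2}=e^{4y^2}$, so $y=\pm x$ when $x$ is small. By (3.3), $R(w+x)/R(w-x)$ or $S(w+x)/S(w-x)$ is then constant, and by (a) the constant is $1$. The periods of $R$ and $S$ are discrete, so a sufficiently small $x$ is zero.

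Thus the values of $\delta_f$ are isolated. Apply Lemma 3.1 to the four initial functions and to the fields $\mathcal E\cap\mathcal M$ of all these countably many alignments. The resulting sequence satisfies (d) for its own alignment. ∎

From now on $\xi_z,\eta_z$ are given by (3.2). In Case II, (R3) for $1+e_\nu$ shows that $e^{\nu z_n}$ tends to $0$ or $\infty$ for every nonzero $\nu\in\mathbb K$.

### 3.3. A difference equation

Put
$$\mu=\tfrac12(\log FH)'',\qquad\alpha=R'/R,\qquad\beta=S'/S.$$
These functions tend to zero near $z_n$. They lie in $\mathcal M$, because $\alpha+\beta=(\log F/H)'$ and $\beta-\alpha=\eta_z'(0)/\eta_z(0)$. Let $a=\lambda(\alpha)$ and $b=\lambda(\beta)$.

Write $J\phi(\zeta)=\int_0^\zeta\int_{-s}^s\phi(t)\,dt\,ds$. Then
$$\xi_z/\xi_z(0)=e^{m+A+B},\qquad\eta_z/\xi_z(0)=e^{m-A+B},\tag{3.4}$$
where $m=J[\mu(z+\cdot)]$ is even, and
$$A(\zeta)=\frac12\log\frac{R(z+\zeta)}{R(z-\zeta)},\qquad B(\zeta)=\frac12\log\frac{S(z+\zeta)}{S(z-\zeta)}$$
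are odd. Unless another base point is shown as a subscript, $m,A,B$ are taken at $z=z_n$.

Let $L_w(\psi,\chi)=[\psi,\xi_w]-[\chi,\eta_w]$. We call $(\psi,\chi)$ **null** if this vanishes for all $w$. Given $c$, write $\Phi_\pm=\Phi(w\pm c/4)$, $\nabla\Phi=(\Phi_+-\Phi_-)/c$ and $\mathrm M\Phi=(\Phi_++\Phi_-)/2$. Consider pairs of the form
$$\psi=t_0Je_c+(t_2+t_1)\mathrm s_c,\qquad\chi=t_0Je_c+(t_2-t_1)\mathrm s_c,\tag{3.5}$$
where $Je_c=2(\cosh c\zeta-1)/c^2$. Using (2.3) and $F=HRS$, $G=HS$, $K=HR$, we get
$$L_w(\psi,\chi)=H_+H_-\big(t_0\nabla R\,\nabla S-t_1\mathrm MR\,\nabla S-t_2\mathrm MS\,\nabla R\big).\tag{3.6}$$

**Proposition 3.5.** *Let $\delta=0$. There is a number $c$, real in Case I, for which one of the following holds.*

(a) *$c\ne0$, and $c/2$ is a period of $R$ or of $S$.*

(b) *$c=a=b$ and $c^2\in4\pi i\mathbb Z\setminus\{0\}$. Moreover, (3.6) vanishes identically for some $t_0,t_1,t_2$ with $t_1t_2\neq0$ and $t_2/t_1\in i\mathbb R$.*

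*Proof.* Let $\varepsilon_n=\max(|\mu|,|\alpha|,|\beta|)(z_n)$. After division by $\varepsilon_n$, the three functions converge near $z_n$ to multiples of exponentials, not all zero.

By (3.4) and Lemma 3.2, the derivative of $\xi_{z_n}/\xi_{z_n}(0)$ is at most $\varepsilon_ne^{C\rho}$ on $\Gamma_{n,\rho}$. Here $m'$ is estimated by integrating $\mu$ along $\Gamma_{n,\rho}$. With (R1) and (3.1), Lemma 3.2 shows that $(\xi_{z_n}/\xi_{z_n}(0)-1)/\varepsilon_n$ converges in $\mathcal F$. Since $(1,1)\in\mathcal N$, the corresponding expression for $\eta$ converges too, and the limit pair lies in $\mathcal N$.

Now replace $z_n$ by $z_n+s$, keeping $\varepsilon_n$. The contribution of a function with exponent $c$ is multiplied by $e^{cs}$. By linear independence, the part belonging to each exponent lies in $\mathcal N$ by itself. We call this step *separating exponents*. It gives a pair (3.5) in $\mathcal N$ with $(t_0,t_1,t_2)\ne0$, where $c$ is the exponent of $\mu$, $\alpha$ or $\beta$. For this pair (3.6) vanishes.

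Suppose $t_1=0$. Then $\nabla R=0$ or $t_0\nabla S=t_2\mathrm MS$. Since $\nabla S/\mathrm MS\to0$ at $z_n$, the second equation forces $t_2=0$ and then $\nabla S=0$. As $R$ and $S$ are nonconstant, (a) follows. The case $t_2=0$ is symmetric.

If $t_1t_2\ne0$, then $c=a=b$. The equalities $[\psi,\psi]=[\chi,\chi]$ and $\|\psi\|=\|\chi\|$ give $[\mathrm s_c,\mathrm s_c]=0$ and $\operatorname{Re}t_1\bar t_2=0$. By (2.3), this is (b). ∎

### 3.4. Determination of all analytic signals

*Proof of Theorem 1.2.* Suppose $g\not\sim\gamma h$ has the same trace. In Proposition 3.5 the number $c$ is real, so (a) holds. Thus $\alpha$ or $\beta$, say $\alpha$, has a real period $p>0$.

In the left half-plane, $\alpha$ is a quotient of bounded holomorphic functions. It takes a single value on a progression $z_0-p\mathbb N$, and this set violates the Blaschke condition. Hence $\alpha$ is constant. Since $\alpha(z_n)\to0$, it is zero. This contradicts Proposition 3.4(a), so $\gamma h$ is determined.

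For the second statement, note that $\tilde h$ is also analytic. If $\gamma h_1=e^{i\theta}(\gamma h)(\cdot-s)$, take a sequence regular for both Bargmann transforms. By (2.1) their exponents differ by $is$. Both exponents are real, so $s=0$. ∎

For an analytic vector $\mathbf z\in\mathbb C^N$ in the sense of [10], put $h_{\mathbf z}(t)=\frac1N\sum_{0\le k\le N/2}\hat z_ke^{2\pi ikt/N}$.

**Corollary 3.6.** *For every $N$ and almost every choice of $2N+1$ points $(\tau_j,\omega_j)\in\mathbb R^2$, the values $I_{\gamma h_{\mathbf z}}(\tau_j,\omega_j)$ distinguish all analytic vectors $\mathbf z\in\mathbb C^N$ up to rotation and reflection.*

*Proof.* Sontag [13] proved the following. If $P(x,y)$ is real-analytic on $\mathbb R^N\times\mathbb R^2$, then for almost every $(y_1,\dots,y_{2N+1})$ and all $x_1,x_2$, equality of $P(x_1,\cdot)$ and $P(x_2,\cdot)$ at the points $y_j$ implies equality everywhere. The analytic vectors form a real space of dimension $N$, and the trace is real-analytic in $(\mathbf z,\tau,\omega)$. Now apply Theorem 1.2. ∎

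### 3.5. Determination of wave packets

The next two propositions concern Case II. They are proved in Sections 4.2 and 4.3.

**Proposition 3.7.** *If $R$ or $S$ is periodic, then Theorem 1.3(i) holds, and each sum in (1.1) has at least two nonzero terms.*

**Proposition 3.8.** *If neither $R$ nor $S$ is periodic, then $\delta=0$. There is an integer $k\ge1$ such that each of $F,G$ has the form $Ce^{\lambda z}\Phi_1(X)\Phi_2(Y)$, with polynomials $\Phi_j$, $\Phi_j(0)=1$, and $\{X,Y\}=\{e^{\sqrt{2\pi/k}\,(1\pm i)z}\}$. The factors of $F$ satisfy $\deg F_1+\deg F_2\ge\max(k,2)$.*

*Proof of Theorems 1.3 and 1.4.* Theorem 1.3 follows from these propositions, (2.1) and Proposition 2.1.

Suppose a wave packet over the rectangle $E$ is not determined. Its transform is then an exponential sum, and (2.2) forces all its centres to lie in $E$. In the situation of Proposition 3.7, the smallest axis-parallel rectangle containing the centres has area at least $4\pi$, by (1.1). In the situation of Proposition 3.8, this rectangle is a square of area
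$$\frac{2\pi}k(\deg F_1+\deg F_2)^2\ge4\pi .$$
Hence $T\Omega\ge4\pi$. Conversely, if $T\Omega\ge4\pi$, then a translated and modulated copy of Example 2.1 is a wave packet over $E$. ∎

## 4. The Proofs

### 4.1. Proofs of Lemmas 3.1–3.3

*Proof of Lemma 3.2.* Let $\Lambda(\zeta)=\sum_j|\varphi_j'/\varphi_j|(z_n+\zeta)$. Summing (R2) over dyadic annuli gives $\int_{|\zeta|<2\rho}\Lambda\,|\zeta|^{-1}dA\le C\rho$. By Fubini's theorem in polar coordinates, there are a diameter and a circle along which $\int\Lambda\,|d\zeta|\le C\rho$. This proves the first statement.

For the second, the maximum principle gives $|\psi_n(\zeta)|\le e^{C(1+|\zeta|)}$ when $|\zeta|\le c_0|z_n|$. For larger $\zeta$, the global bound gives $|\psi_n(\zeta)|\le e^{C|\zeta|+|\zeta|^2}$. Dominated convergence applies. ∎

*Proof of Lemma 3.1.* Regularity passes to quotients, so it suffices to treat $\varphi_1,\varphi_2,\ldots\in\mathcal A$. Fix a disc $U\subset\Sigma$ and a larger concentric disc $U^*$ whose closure lies in the open left half-plane.

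We use [7, Theorems 3.2.12 and 3.2.13]. A sequence of subharmonic functions on a domain that is locally bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ together with its gradients.

For $\varphi=\varphi_j$, apply this to the subsequences of $u_n(z)=n^{-1}\log|\varphi(nz)|$. In Case II, work on $\mathbb C$. The first alternative is excluded because $u_n(z_0/n)\to0$ when $\varphi(z_0)\ne0$. In Case I, work on the left half-plane, where $u_n\to\tau_\varphi\operatorname{Re}z$ almost everywhere.

It follows that $u_n$ and $(\varphi'/\varphi)(nz)$ are bounded in $L^1(U^*)$. The masses of $\Delta u_n$ on $U^*$ are bounded too, so $\varphi$ has $O(n)$ zeros in $nU^*$. In Case I, $(\varphi'/\varphi)(nz)\to\tau_\varphi$ in $L^1(U^*)$.

Now use Chebyshev's inequality and the Hardy–Littlewood maximal inequality. For $n\ge n_j$ and all $z\in U$ outside a set of area $2^{-j-1}|U|$, the point $nz$ has these properties:

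- It satisfies (R1) and (R2), with a constant $C_j$.
- Its distance from the zeros of $\varphi_j$ is at least $n^{1/4}$.
- In Case I, $|(\varphi_j'/\varphi_j)(nz)-\tau_{\varphi_j}|\le\epsilon_{j,n}$, where $\epsilon_{j,n}\to0$ as $n\to\infty$.

Choose $z_n/n$ outside all the exceptional sets with $n_j\le n$. The first part of Lemma 3.2 and the maximum principle give $|\varphi_j(z_n+\zeta)/\varphi_j(z_n)|\le e^{C(1+|\zeta|)}$ for $|\zeta|\le c_0|z_n|$. Along a diagonal subsequence these quotients converge. By Hurwitz's theorem the limits have no zeros, so they are exponentials. ∎

*Proof of Lemma 3.3.* Let $Z(j,k)$ be the order of $\Phi$ at $z_0+jp_1+kp_2$. By hypothesis, $Z(j,k+1)-Z(j,k)$ is affine in $j$. The bound $O(r)$ makes it constant in $j$. Hence $Z(j,k)=Z_1(j)+Z_2(k)$.

Each jump of $Z_1$ or $Z_2$ contributes a fixed positive multiple of $r$ to the count of zeros and poles. So there are finitely many jumps in total, over all cosets of the lattice. Far out in each quadrant $Z$ is constant, and the constant must be zero. We can therefore take $Z_1,Z_2$ finitely supported. They are nonnegative if $Z$ is.

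The divisor is thus a finite combination of full progressions with steps $p_1$ or $p_2$. Hadamard's theorem gives $\Phi=e^P\Phi_1(X)\Phi_2(Y)$ with a polynomial $P$. By (R3), $P'(z_n)\to\lambda(\Phi)$, so $P'$ is that constant. ∎

### 4.2. Proof of Proposition 3.7

When $\delta=0$, reflecting $g$ exchanges $R$ and $S$. So we may assume that $R$ is periodic. It has $O(r)$ zeros and poles, so it is not elliptic, and its periods form a group $p_1\mathbb Z$. The number $p_1$ is real or imaginary. This follows from $R^*=1/R$ if $\delta=0$, and from Proposition 3.4(c) otherwise.

Put $\ell_1=\pi i/p_1$. By Lemma 3.3, $R$ is a rational function of $e^{2\ell_1z}$. Hence $F,G,H,K$ have exponential type and $a\in2\ell_1\mathbb Z\setminus\{0\}$.

#### 4.2.1. A resonance condition

Let $R_z^0,R_z^1$ be the even and odd parts of $R(z+\cdot)$, and define $S_z^0,S_z^1$ likewise. Put
$$\xi_z^{jk}(\zeta)=H(z+\zeta)H(z-\zeta)R_z^j(\zeta)S_z^k(\zeta).$$
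These are linear combinations of $\xi_z(\pm\zeta)$ and $\eta_z(\pm\zeta)$, so they are entire. We have $\xi_z=\sum\xi_z^{jk}$ and $\eta_z=\sum(-1)^j\xi_z^{jk}$. The bilinear identity in (2.4) becomes
$$\sum_{j,k\in\{0,1\}}[\xi_z^{jk},\xi_w^{1-j,1-k}]=0.\tag{4.1}$$

Write $\hat\xi^{jk}=\xi_{z_n}^{jk}/\xi_{z_n}(0)$. Thus $\hat\xi^{00}=e^m\cosh A\cosh B$, $\hat\xi^{10}=e^m\sinh A\cosh B$, and so on. Integrating $R'=\alpha R$ along $\Gamma_{n,\rho}$ gives $|R_{z_n}^1|\le|\alpha R|(z_n)e^{C\rho}$ there, and similarly for $S$. By Lemma 3.2,
$$\frac{\hat\xi^{jk}}{\alpha(z_n)^j\beta(z_n)^k}\longrightarrow(\mathrm s_a)^j(\mathrm s_b)^k\quad\text{in }\mathcal F.$$
Take $z=w=z_n$ in (4.1). Since $[1,\mathrm s_a\mathrm s_b]=0$, we obtain $[\mathrm s_a,\mathrm s_b]=0$. That is,
$$ab\in4\pi i\mathbb Z\setminus\{0\}.\tag{4.2}$$

If $S$ is periodic, with period group $p_2\mathbb Z$, put $\ell_2=\pi i/p_2$. Then $b\in2\ell_2\mathbb Z$ by Lemma 3.3. So (4.2) shows that one of $p_1,p_2$ is real and the other imaginary. If $S$ is not periodic, put $p_2=\ell_2=0$.

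#### 4.2.2. Removal of the periodic terms

Let $E_j\psi=\psi(\cdot+\ell_j/2)$, $D_j=E_j-E_j^{-1}$ and $d_j(c)=2\sinh(c\ell_j/2)$. If $p_2=0$, take instead $D_2\psi=\psi'$ and $d_2(c)=c$. In all cases $D_je_c=d_j(c)e_c$, and $d_j$ has simple zeros exactly on $2p_j\mathbb Z$. By (2.3), $[\psi,d_j(-4\zeta)\theta]=[D_j\psi,\theta]$ for functions of exponential type.

For generic $w$, $R_w^1$ vanishes on $\frac12p_1\mathbb Z$ and $S_w^1$ vanishes on $\frac12p_2\mathbb Z$. Hence
$$\theta_w^{jk}=\frac{\xi_w^{jk}}{d_1(-4\zeta)^j\,d_2(-4\zeta)^k}$$
is even, entire and of exponential type. Equation (4.1) gives
$$[D_1D_2\hat\xi^{00},\theta_w^{11}]+[D_2\hat\xi^{10},\theta_w^{01}]+[D_1\hat\xi^{01},\theta_w^{10}]+[\hat\xi^{11},\theta_w^{00}]=0.\tag{4.3}$$
We may pass to locally uniform limits in the first arguments.

Put $v_0=D_1D_2\log(FH)$, $v_1=D_2\log R$ and $v_2=D_1\log S$. Near $z_n$ they tend to zero. Each is an element of $\mathcal E$, or the logarithm of an element of $\mathcal E$ that tends to $1$. So each vanishes identically or satisfies (R3). The even parts of $v_0(z_n+\cdot)$, $v_1(z_n+\cdot)$ and $v_2(z_n+\cdot)$ are $D_1D_2m$, $D_2A$ and $D_1B$.

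Define
$$\begin{gathered}x_n=\max\big(|D_1(\log FH)'|,|\alpha|\big)(z_n),\qquad y_n=\max\big(|D_2(\log FH)'|,|\beta|\big)(z_n),\\ \varepsilon_n=\max\big(|v_0(z_n)|,|v_1(z_n)|,|v_2(z_n)|,x_ny_n\big).\end{gathered}$$
All three tend to zero. Locally uniformly, $D_1m,A=O(x_n)$ and $D_2m,B=O(y_n)$. The product rule for differences gives, with errors $o(\varepsilon_n)$,
$$\begin{aligned}D_1D_2\hat\xi^{00}&\simeq D_1D_2m+(E_2D_1m)(E_1D_2m),&\qquad\hat\xi^{11}&\simeq AB,\\ D_2\hat\xi^{10}&\simeq D_2A+(E_2A)D_2m,&\qquad D_1\hat\xi^{01}&\simeq D_1B+(E_1B)D_1m.\end{aligned}\tag{4.4}$$
For the first formula, put $\phi=m+\log\cosh A+\log\cosh B$ and $\Delta_j=\Delta_{\ell_j}$, and use
$$\Delta_1\Delta_2e^\phi=e^\phi\big[(e^{\Delta_1\phi}-1)(e^{\Delta_2\phi}-1)+e^{\Delta_1\phi+\Delta_2\phi}(e^{\Delta_1\Delta_2\phi}-1)\big].$$
Here $\Delta_2\log\cosh A=O(x_n\varepsilon_n)$ and $\Delta_1\log\cosh B=O(y_n\varepsilon_n)$. If $p_2=0$, apply $D_1$ to $\phi'e^\phi$ instead.

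#### 4.2.3. Periodicity of $S$

Suppose $x_ny_n=o(\varepsilon_n)$ along a subsequence. This is automatic if $p_2=0$, since then $x_n=\max(|v_0|,|v_1|)(z_n)$. We derive a contradiction.

Divide (4.3) by $\varepsilon_n$, use (4.4), and separate exponents. We obtain an exponent $c$ and numbers $(t_0,t_1,t_2)\ne0$ such that
$$t_0r_1r_2+t_1r_2+t_2r_1=0.\tag{4.5}$$
Here $t_j\ne0$ only if $v_j(z_n+\cdot)/\varepsilon_n\to t_je_c$. The functions $r_1(w)$ and $r_2(w)$ are the values at $\zeta=c/4$ of
$$\frac{\tanh A_w(\zeta)}{d_1(-4\zeta)}\qquad\text{and}\qquad\frac{\tanh B_w(\zeta)}{d_2(-4\zeta)}.$$

Both $r_j$ are meromorphic and tend to zero at $z_n$. Neither vanishes identically. Indeed, if $d_1(c)\ne0$ then $c/2$ is not a period of $R$, and if $d_1(c)=0$ then $r_1$ is a nonzero multiple of $\alpha(w+c/4)$. The same applies to $r_2$. If $t_1=0$, then (4.5) gives $t_0r_2+t_2=0$, so $t_2=t_0=0$. The case $t_2=0$ is symmetric. Hence $t_1t_2\ne0$, and $v_1,v_2$ both have exponent $c$.

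If $p_2\ne0$, this is impossible. The exponents of $v_1$ and $v_2$ are then nonzero real multiples of the perpendicular numbers $\ell_1$ and $\ell_2$.

If $p_2=0$, then $v_1=\alpha$ and $c=a\in2\ell_1\mathbb Z$. So $2B(a/4)$ is a telescoping sum of values of $v_2$. This gives
$$\frac{r_j(z_n)}{\varepsilon_n}\longrightarrow-t_j\frac{\sinh(a^2/4)}{a\,d_1(a)}\qquad(j=1,2).$$
Now (4.5) at $w=z_n$ yields $t_1t_2\sinh(a^2/4)=0$. This is false, because $a^2$ is real and nonzero.

We conclude that $S$ is periodic and $\varepsilon_n=O(x_ny_n)$.

#### 4.2.4. Finiteness of the sums

The limits of $D_1m/x_n$ and $A/x_n$ are multiples of functions $\mathrm s_c$, and are not both zero. Since $\varepsilon_n=o(x_n)$, they are annihilated by $D_2$. So every exponent that occurs lies in $2p_2\mathbb Z\setminus\{0\}$. Fix one and call it $c_1$. The parts of the two limits with this exponent can be written as $D_1\phi_1^{\rm even}$ and $\phi_1^{\rm odd}$, where
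$$\phi_1=k_1e_{c_1}+l_1e_{-c_1}\ne0 .$$
In the same way, $D_2m/y_n$ and $B/y_n$ give $c_2\in2p_1\mathbb Z\setminus\{0\}$ and $\phi_2=k_2e_{c_2}+l_2e_{-c_2}\ne0$.

Divide (4.3) by $x_ny_n$ and separate the exponent $c=c_1+c_2$. It determines $c_1$ and $c_2$, and it lies on neither axis. Hence $v_1,v_2$ do not contribute, and $d_1(c)d_2(c)\ne0$. Write the contribution of $D_1D_2m$ as $D_1D_2(2t\cosh c\zeta)$. Since $D_2\phi_1=D_1\phi_2=0$, (4.4) shows that the pair
$$\big(\phi_1(\zeta)\phi_2(\zeta)+2t\cosh c\zeta,\ \ \phi_1(-\zeta)\phi_2(\zeta)+2t\cosh c\zeta\big)$$
is null. Evaluate $L_w$ by (2.3), using that $R$ has period $c_2/2$ and $S$ has period $c_1/2$. With $\Phi_\pm=\Phi(w\pm c/4)$, the result is
$$(1-\Theta)(k_1R_--l_1R_+)(k_2S_--l_2S_+)+t(R_+-R_-)(S_+-S_-)=0,\tag{4.6}$$
where
$$\Theta=\frac{H(w+\frac{c_1-c_2}4)\,H(w-\frac{c_1-c_2}4)}{H_+H_-}.$$
The factor $k_1R_--l_1R_+$ is not identically zero. Otherwise $\lambda(R)=0$ would make $c/2$ a period of $R$. The same holds for $k_2S_--l_2S_+$.

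We claim that $t(k_1-l_1)(k_2-l_2)=0$. Suppose not. Then $c_1=a\in2\ell_1\mathbb Z$, $c_2=b\in2\ell_2\mathbb Z$, and $v_0$ has exponent $c$. The quantity $-\log\Theta$ is the mixed difference of $\log H$ with steps $c_1/2$ and $c_2/2$. By periodicity of $R$ and $S$, it is also the mixed difference of $\frac12\log FH$. So it is a telescoping sum of values of $v_0/2$, and
$$\frac{1-\Theta(z_n)}{x_ny_n}\longrightarrow4t\sinh\frac{cc_1}4\sinh\frac{cc_2}4 .$$
Take $w=z_n$ in (4.6) and divide by $R(z_n)S(z_n)x_ny_n$. Each of the two terms tends to
$$4t(k_1-l_1)(k_2-l_2)\sinh\frac{cc_1}4\sinh\frac{cc_2}4 .$$
This is nonzero, because $\operatorname{Re}(cc_j)=c_j^2\ne0$. The contradiction proves the claim.

By the claim and (4.6), $\Theta$ has period $c_1/2$ or $c_2/2$. Lemma 3.3 therefore applies to $H$, and hence to $F,G,K$. Let $X$ be the variable of period $c_2/2$, and $Y$ that of period $c_1/2$. As $R$ depends only on $X$ and $S$ only on $Y$, we obtain, up to constant factors,
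$$(F,G,H,K)=e^{\lambda z}\,(F_1F_2,\ H_1F_2,\ H_1H_2,\ F_1H_2).\tag{4.7}$$
Here $F_1\ne H_1$ are polynomials in $X$ and $F_2\ne H_2$ are polynomials in $Y$, all with constant term $1$.

#### 4.2.5. Identification of the lattice

The constants and the factor $e^{\lambda z}$ in (4.7) cancel from (2.4), so we omit them in this step. For $\Phi=\sum\Phi_\nu e_\nu$ put
$$V_\Phi(z,w)=\sum_{\nu,\sigma}\Phi_\nu\Phi_\sigma e^{-\nu\sigma/2}e^{\nu z+\sigma w}.$$
Multiplying the coefficient of each $e^{\nu z+\sigma w}$ in $[\xi_z,\xi_w]$ by $e^{-\nu\sigma/4}$ produces $V_FV_H$. Hence $V_FV_H=V_GV_K$.

By the exponential formula [14, §5.1], the formal series $\log V_\Phi$ is a sum over connected bipartite graphs, with the usual factorial normalization. A vertex carries a frequency $\nu$. Its weight is the coefficient of $e_\nu$ in $\log\Phi$, times $e^{\nu z}$ or $e^{\nu w}$ according to its side. An edge between $\nu$ and $\sigma$ has weight $e^{-\nu\sigma/2}-1$.

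Call a frequency of $\log F_j$ or $\log H_j$ one of *kind $j$*. Call it *marked* if its coefficients in these two series differ. The smallest marked frequencies of the two kinds are $a$ and $b$. Call a pair $(\nu,\sigma)$ of kinds $1$ and $2$ *bad* if $\nu\sigma\notin4\pi i\mathbb Z$. An edge within one kind has nonzero weight. An edge between the kinds has nonzero weight exactly when it is bad.

In $\log V_F+\log V_H-\log V_G-\log V_K=0$, the vertex coefficients of a graph combine to
$$(\Pi_{F_1}-\Pi_{H_1})(\Pi_{F_2}-\Pi_{H_2}),$$
where $\Pi$ is the product over the vertices of the relevant kind. A contributing graph therefore has a marked vertex of each kind and a bad edge.

Suppose a bad pair exists. Order pairs componentwise by modulus, and choose a minimal bad pair $(\nu,\sigma)$, with $(\nu,\sigma)\le(a,b)$ if possible.

- If both are marked, only the edge $\nu-\sigma$ contributes to $e^{\nu z+\sigma w}$.
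- If only $\sigma$ is marked, consider $e^{\nu z+(a+\sigma)w}$. The bad edge must be $\nu-\sigma$, and the marked vertex of kind 1 must be $a$. So only the path $a-\nu-\sigma$ contributes. The case where only $\nu$ is marked is symmetric.
- If neither is marked, consider $e^{(\nu+b)z+(a+\sigma)w}$. If no bad pair is $\le(a,b)$, the bad edge must be $\nu-\sigma$, and the marked vertices must be $a$ and $b$. Otherwise $|\nu|<|a|$ and $|\sigma|<|b|$. Then the marked vertices must be $a$ on the $w$-side and $b$ on the $z$-side, and by (4.2) the bad edge is again $\nu-\sigma$. So only the path $a-\nu-\sigma-b$ contributes.

In each case a coefficient is nonzero, which is a contradiction. So no pair is bad. Consequently there is $T>0$ such that the imaginary frequencies lie in $iT\mathbb Z$ and the real ones in $\Omega\mathbb Z$, where $\Omega=4\pi/T$.

#### 4.2.6. Return to the pulses

The transform $F_0$ is an exponential times a sum with real frequencies times a sum with imaginary frequencies. Hence $\lambda(F_0)-\lambda(F_0^*)$ is imaginary. So $\delta=0$ and $H=F^*$. It follows that $\operatorname{Im}\lambda\in\frac T2\mathbb Z$ and $\deg F_j=\deg H_j\ge1$.

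After reflecting $g$ if necessary, $F_1$ is the factor with real frequencies. Then $G=Ce^{\lambda z}F_1^*F_2$. By (2.1), $e_\nu$ is the transform of $e^{\nu^2/4}e^{i\nu t}\gamma$. For $\nu=\lambda+j\Omega+ikT$, we have
$$e^{\nu^2/4}=e^{(\lambda+ikT)^2/4}\,e^{j^2\Omega^2/4+j\Omega\lambda/2},$$
and the last factor is real. After a translation by a multiple of $T/2$, this gives $f=Qu$ and $g=C\tilde Qu$ as in (1.1). Equality of the traces gives $|C|=1$. ∎

### 4.3. Proof of Proposition 3.8

By Proposition 3.4(c), $\delta=0$. So Proposition 3.5(b) holds, say with $c^2=\pm4\pi ik$ and $k\ge1$.

#### 4.3.1. Determination of $R$ and $S$

Put $\rho_1=R(w+c/2)/R(w)$ and $\rho_2=R(w+\bar c/2)/R(w)$. Define $\sigma_1,\sigma_2$ from $S$ in the same way. The vanishing of (3.6) says that $\sigma_1=W_1(\rho_1)$ for a Möbius map $W_1$ with $W_1(1)=1$ and $W_1'(1)=-t_2/t_1$. Since $R^*=1/R$ and $S^*=1/S$, we also have $\sigma_2=W_2(\rho_2)$, where $W_2(1)=1$ and $W_2'(1)=\overline{W_1'(1)}\ne W_1'(1)$.

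Let $\theta=\rho_1(w+\bar c/2)/\rho_1(w)=\rho_2(w+c/2)/\rho_2(w)$. The corresponding identity for $S$ reads
$$\frac{W_1(\theta\rho_1)}{W_1(\rho_1)}=\frac{W_2(\theta\rho_2)}{W_2(\rho_2)}.$$
Near $z_n$ we have $\rho_1,\rho_2,\theta\to1$, so this becomes $(\theta-1)\big(W_1'(1)-W_2'(1)+o(1)\big)=0$. Hence $\theta\equiv1$. Thus $\rho_1$ and $\sigma_1$ have period $\bar c/2$.

By Lemma 3.3, each of $R,S$ is a rational function of $X$ times a rational function of $Y$. Since $c=\lambda(\alpha)$ and $z_n$ lies near $\Sigma$, the variables that tend to zero are $X=e^{cz/k}$ and $Y=e^{\bar cz/k}$. In particular, $G$ and $K$ have exponential type.

#### 4.3.2. An expansion of $\mu$

Near $z_n$, the functions $\alpha$ and $\beta$ are convergent power series in $X$ and $Y$. Let $\nu_0=0,\nu_1=c,\nu_2,\dots$ be the semigroup generated by their frequencies, listed so that $e^{\nu_{j+1}z_n}=o(e^{\nu_jz_n})$. We show by induction that there are constants $\mu_i$ with
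$$\varrho:=\mu-\sum_{i=1}^j\mu_ie_{\nu_i}=o(e^{\nu_jz_n})\quad\text{near }z_n.\tag{4.8}$$
This holds for $j=0$. Assume it for $j$, and put
$$\varepsilon_n=|e^{\nu_{j+1}z_n}|+\sup_{|\zeta|\le1}|\varrho(z_n+\zeta)|.$$

Let $P(x)=\prod_{i=1}^j(x-\nu_i)$. The function $P(d/dz)\varrho=P(d/dz)\mu$ lies in $\mathcal E$, so it vanishes or satisfies (R3). Regard this as a linear differential equation for $\varrho$, and normalize by the size of its right side and initial data at $z_n$. Continuous dependence on these data shows that $\varrho(z_n+\cdot)/\varepsilon_n$ converges locally uniformly to an exponential polynomial $\phi$. Also $e^{\nu_{j+1}z_n}/\varepsilon_n\to t$, and $(t,\phi)\ne0$.

By (3.4), there are fixed pairs $(\psi_i,\chi_i)$ of exponential sums such that
$$\frac{(\xi_{z_n},\eta_{z_n})}{\xi_{z_n}(0)}=\sum_{i=0}^{j+1}e^{\nu_iz_n}(\psi_i,\chi_i)+\varepsilon_n(J\phi,J\phi)+o(\varepsilon_n).$$
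The left side is null. Taking successive limits shows that $(\psi_i,\chi_i)$ is null for $i\le j$. The next limit, taken at $z_n+s$, gives
$$te^{\nu_{j+1}s}L_w(\psi_{j+1},\chi_{j+1})+L_w\big(J[\phi(s+\cdot)],J[\phi(s+\cdot)]\big)=0\qquad\text{for all }s,w.$$

Since neither $R$ nor $S$ is periodic, (3.6) shows that no pair $(Je_\nu,Je_\nu)$ is null. The span of the translates of a nonzero exponential polynomial contains an exponential. Therefore $t\ne0$. Applying $\partial_s-\nu_{j+1}$ gives in the same way $\phi'=\nu_{j+1}\phi$. This is (4.8) for $j+1$.

#### 4.3.3. Finiteness of the sums

Every pair in the resulting expansion is null. The pair $(\psi_1,\chi_1)$ has the form (3.5) with $t_1t_2\ne0$. The only way to write $2c$ as a sum of two nonzero $\nu_i$ is $c+c$. So the pair with frequency $2c$ equals $\frac12(\psi_1^2,\chi_1^2)$ plus a pair of the form (3.5) with $2c$ in place of $c$.

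Subtract a multiple of $(\psi_1,\chi_1)$ to remove the terms $e_{\pm c}$. This leaves a null pair of combinations of $1,e_{2c},e_{-2c}$ whose constant terms differ by $-t_1t_2/c^2\ne0$. By (2.3), the quotient
$$\frac{H(w)^2}{H(w+c/2)H(w-c/2)}$$
is then a linear combination of the four functions $R(w\pm c/2)S(w\pm c/2)/(R(w)S(w))$. Hence it has period $\bar c/2$. Lemma 3.3 now applies to $H$, and so to $F,G,K$. This gives the stated form.

The factors in $X$ satisfy $F_1H_1=G_1K_1$. Since $a=b=c$, both $\log(F_1/G_1)$ and $\log(G_1/H_1)$ begin with the term $X^k$. Thus $F_1-G_1$ has degree at least $k$, and $G_1$ is neither $F_1$ nor $H_1$. Hence $\deg F_1H_1\ge\max(k,2)$. Finally, $\deg H_1=\deg F_2$, because $H=F^*$ and $X^*=Y$. ∎

## 5. A final remark

We have neither excluded the case of Proposition 3.8 nor found an example of it. Deciding it is now a question about polynomials. If it never occurs, then reflecting one factor in (1.1) is the only nontrivial FROG ambiguity of wave packets.

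Our theorems concern exact data. When $h$ has a wide spectral gap, the relative phase across the gap enters the trace of $\gamma h$ only through Gaussian tails. Any stability estimate for Theorem 1.2 must therefore depend on the gaps.
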